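# Near-Optimal Finite-Particle Convergence Rates for Conservative Drifting without Trajectory Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conservative drifting with $N$ particles in $\mathbb R^d$. The known root rate $N^{-1/(d+4)}$ is conditional on quadrature and reciprocal-density bounds along the trajectory. For an explicit family of smooth kernels, we remove both conditions and improve the rate to $N^{-1/2}$, up to logarithms, in every dimension. The time-averaged bound covers the particle velocity, the smoothed Fisher discrepancy, and a weak distance to the unsmoothed data law. Its exponent is optimal for the Fisher discrepancy. It holds for the particle ODE and for its Euler scheme, and it applies to Gaussian mixture targets with Gaussian initialization. The proof combines a coercivity inequality, valid at every particle configuration, with a confinement estimate that is uniform in time.

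## 1 Introduction

Drifting models (Deng et al., 2026) train a one-step generator by transporting its samples toward the data. In the conservative version, with data law $\nu$ and kernel $K_h=h^{-d}K(\cdot/h)$, a configuration $\mathbf x=(x_1,\dots,x_N)$ generates the field
$$
b_{\mathbf x}=\nabla\log\rho-\nabla\log q_{\mathbf x},\qquad \rho=K_h*\nu,\qquad q_{\mathbf x}=K_h*\mu_{\mathbf x},\qquad \mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}.
$$
We ask how small this field becomes when the particles follow it. Its size is measured by
$$
\mathsf I_N=\int|b_{\mathbf x}|^2q_{\mathbf x},\qquad \mathsf V_N=\int|b_{\mathbf x}|^2\,d\mu_{\mathbf x}.
$$

Balasubramanian (2026, Theorem 3.2) bounds the expected time averages of both quantities on $[0,T]$ by
$$
\frac{H_N(0)}{NT}+\frac{a_1\Lambda_T}{Nh^{d+2}}+C_T(h)h^2. \tag{1}
$$
Here $H_N(0)$ is the initial joint relative entropy and $a_1$ depends on the kernel. The other two constants are hypotheses about the trajectory. The constant $\Lambda_T$ bounds the expectation of $\mathsf R_N=\int q_{\mathbf x}^{-1}d\mu_{\mathbf x}$, the mean reciprocal of the kernel density estimator (KDE). The quadrature constant $C_T(h)$ bounds, up to a kernel factor, the Hessians of $|b_{\mathbf x}|^2$ and of a Stein divergence of $b_{\mathbf x}$. If both stay bounded, (1) gives the root rate $N^{-1/(d+4)}$. That paper also shows that $\Lambda_T$ does not stay bounded in this regime for full-support initialization.

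For the kernels of Section 2, and under conditions on the data and initial laws only, we replace (1) by
$$
C\left(\frac1T+\frac{(\log N)^d}{Nh^{d+2}}\right). \tag{2}
$$
There is no quadrature term, so $h$ need not decrease polynomially, and the root rate becomes $N^{-1/2}$ up to logarithms. We prove a lower bound with the same exponent. We also show that (1) is at least $c(\log N)^{-2}$ on these systems, so (2) cannot be obtained by verifying the hypotheses behind (1).

The argument has two parts. First, we measure entropy relative to $\nu$ rather than $\rho$, and show that the dissipation evaluated at the particles directly dominates $\mathsf I_N+\mathsf V_N$. Second, a weighted interaction energy confines all particles to a ball of radius $O(\log N)$ for all time, which controls $\mathsf R_N$. The appendices contain the proofs.

**Related work.** The conservative field is a smoothed score-difference flow (Weber, 2023; Esteban-Casadevall et al., 2026). Its repulsive part is the diffusion-velocity method of Degond and Mustieles (1990). It differs from the Wasserstein gradient of the smoothed relative entropy (Gretton et al., 2026). We use the joint-entropy method of Banerjee et al. (2025) and the self-interaction computation of Balasubramanian (2026).

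The closest other result is due to Agazzi et al. (2026), who use the singular kernel of $(1-h^2\Delta)^{-1}$. For the uniform target on the circle, they prove uniform-in-time propagation of chaos at rate $(Nh)^{-1/2}$. They leave the particle problem in $d\ge2$ open. Our kernels are smoothed versions of theirs. The resolvent identity and the dissipation of the unweighted interaction energy already appear in their work.

Stéphanovitch and Aamari (2026) prove that fixed-bandwidth population flows can converge slowly in relative entropy, which is stronger than the distance used here. The cube-counting bound (B.1) is classical in kernel regression (Devroye and Wagner, 1980), and Ganguly and Sengupta (2026) use it for normalized attention. Our commutator estimate uses the complex-weight device of Coifman et al. (1976).

## 2 Set-up and Assumptions

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, $s_\pi=\nabla\log\pi$, and $\mathcal A_\pi u=\nabla\cdot u+s_\pi\cdot u$. We identify densities with their measures. With $\mathbf b(\mathbf x)=(b_{\mathbf x}(x_i))_{i\le N}$, the particle ODE and its Euler scheme are
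$$
\dot X(t)=\mathbf b(X(t)),\qquad X^{k+1}=X^k+\eta\,\mathbf b(X^k).
$$
The Euler scheme is the stop-gradient training step under exact regression. For finite measures, set
$$
\mathsf D(\mu,\mu')=\sup\Big\{\Big|\int\psi\,d(\mu-\mu')\Big|:\ \psi\in C^m,\ \max_{0\le j\le m}\|\nabla^j\psi\|_\infty\le1\Big\}.
$$
This distance metrizes weak convergence of probability measures.

**Assumption 2.1 (Two-scale Matérn kernel).** For an integer $m\ge d+3$ and a fixed $M\ge M_0(d,m)$, the kernel has Fourier transform
$$
\widehat K(\xi)=(1+M^2|\xi|^2)^{-1}(1+|\xi|^2)^{-m}.
$$

The threshold $M_0$ is determined in Appendix A. The kernel is a positive, radially decreasing $C^{m+2}$ density with exponential tails. In particular, it satisfies the kernel assumption under which (1) is proved.

**Assumption 2.2 (Data law).** The density $\nu$ is positive and $C^{m+1}$, and:

(a) There are $L>0$ and $\gamma\ge0$ such that $|\nabla^j\nu(x)|\le(L\langle x\rangle^\gamma)^j\nu(x)$ for $1\le j\le m+1$.

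(b) For each $\varepsilon>0$ there are $\theta,R_0>0$ such that, for $|x|\ge R_0$,
$$
s_\nu(x)\cdot x\le-\theta|x|,\qquad \nabla^2\log\nu(x)\succeq-\varepsilon\theta^2I.
$$

The score of a mixture is a weighted average of the component scores. Its log-Hessian dominates the same average of the component log-Hessians. Hence Assumption 2.2 holds for:

- every finite mixture of nondegenerate Gaussians, with $\gamma=1$;
- every compactly supported law convolved with a nondegenerate Gaussian, with $\gamma=1$;
- every compactly supported law convolved with a density proportional to $e^{-\langle x/\sigma\rangle}$, with $\gamma=0$.

**Assumption 2.3 (Initialization).** The initial particles are i.i.d. from $\mu_0$, where $\mathrm{KL}(\mu_0\|\nu)<\infty$ and $\int e^{c|x|}d\mu_0<\infty$ for some $c>0$.

Any nondegenerate Gaussian $\mu_0$ qualifies.

## 3 Finite-particle Rates without Quadrature

**Theorem 3.1 (Coercivity at every configuration).** Under Assumption 2.1 there are $\lambda,c>0$, depending only on $K$, with the following property. Let $\nu$ be a positive $C^{m+1}$ density with $|\nabla^j\nu|\le L^j\nu$ for $1\le j\le m+1$, and let $h\le\min\{1,\lambda/L\}$. Then $1/2\le\rho/\nu\le2$. Moreover, for every $N$ and every $\mathbf x$,
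$$
\int\mathcal A_\nu b_{\mathbf x}\,d\mu_{\mathbf x}\ \ge\ c\Big\{\mathsf I_N+\mathsf V_N+h^2\mathsf J_N+h^{-2}\mathsf D(\mu_{\mathbf x},r\nu)^2\Big\}, \tag{3}
$$
where $r=q_{\mathbf x}/\rho$ and $\mathsf J_N=\int|\nabla b_{\mathbf x}|^2d\mu_{\mathbf x}$.

The inequality has no additive error, and the particles may coincide or be isolated. Appendix A gives the proof.

**Theorem 3.2 (Fisher, velocity, and distributional rates).** Under Assumptions 2.1–2.3 there are $c,C>0$, depending only on $K,\nu,\mu_0$, such that the following holds. Let $N\ge3$ and $0<h\le c(\log N)^{-\gamma(1+\gamma)}$, and set
$$
\mathsf E_N(\mathbf x)=\mathsf I_N(\mathbf x)+\mathsf V_N(\mathbf x)+\mathsf D(\mu_{\mathbf x},\nu)^2 .
$$
The particle ODE has a unique global solution, and for every $T>0$,
$$
\frac1T\int_0^T\mathbb E\,\mathsf E_N(X(t))\,dt\le C\left(\frac1T+\frac{(\log N)^d}{Nh^{d+2}}\right). \tag{4}
$$
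If $0<\eta\le ch^2(\log N)^{-2\gamma}$, then for every $n\ge1$,
$$
\frac1n\sum_{k=0}^{n-1}\mathbb E\,\mathsf E_N(X^k)\le C\left(\frac1{n\eta}+\frac{(\log N)^d}{Nh^{d+2}}\right). \tag{5}
$$

The proof is in Appendix C.

**Choice of bandwidth.** With $T=N$ and the largest admissible $h$,
$$
\left(\frac1N\int_0^N\mathbb E\,\mathsf E_N(X(t))\,dt\right)^{1/2}\le\frac{C(\log N)^{p}}{\sqrt N},\qquad p=\frac{d+(d+2)\gamma(1+\gamma)}2 .
$$
When $\gamma=0$, both $h$ and $\eta$ can be constants, and $N$ Euler steps give the root rate $N^{-1/2}(\log N)^{d/2}$. The distance $\mathsf D$ is taken to $\nu$ itself, so in this case a fixed bandwidth and step size leave no bias.

**Proposition 3.3 (Lower bounds).** In the setting of Theorem 3.2, there are $c',N_0>0$ such that, for $N\ge N_0$, with probability at least $1-N^{-2}$, every visited configuration satisfies
$$
\mathsf I_N\ge\frac{c'}{Nh^2},\qquad \mathsf I_N+(\log N)^2\sup_z\big\|\nabla^2|b_{\mathbf x}|^2(z)\big\|_{\mathrm{op}}\ge\frac{c'}{h^2}. \tag{6}
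$$

The first inequality shows that the exponent $1/2$ is optimal for the Fisher discrepancy. The second limits what quadrature can prove. Indeed, (1) dominates both the time average of $\mathbb E\,\mathsf I_N$ and a constant multiple of $h^2$ times the Hessian in (6). It is therefore at least a constant multiple of $(\log N)^{-2}$.

## 4 Confinement and Reciprocal KDE Control

The next result holds for a larger class of kernels, including the Gaussian. It needs only two derivatives of $\nu$.

**Theorem 4.1 (Uniform-in-time confinement).** Let $K$ be a positive, radially nonincreasing $C^2$ density such that $K+|\nabla K|^2/K$ decays exponentially. Let Assumption 2.2 hold. For each $D>0$ there are $c,C>0$ with the following property. If $N\ge3$, $h\le c(\log N)^{-\gamma}$, and $\max_i|X_i(0)|\le D\log N$, then the ODE solution is global and
$$
\sup_{t\ge0}\max_i|X_i(t)|\le C\log N,\qquad \sup_{t\ge0}\mathsf R_N(X(t))\le C(\log N)^d .
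$$
Under Assumption 2.1, the Euler iterates obey the same bounds when $\eta\le ch^2(\log N)^{-2\gamma}$.

The propagation bound of Balasubramanian (2026, Section 4) is exponential in the time integral of a Lipschitz constant. Theorem 4.1 does not depend on the horizon. It is proved in Appendix B.

## 5 Conclusion and Limitations

With a two-scale Matérn kernel, conservative drifting reaches the root rate $N^{-1/2}$, up to logarithms, in continuous and discrete time. No assumption on the trajectory is needed.

The kernel class is narrower than that of (1). It excludes the Gaussian, for which the dissipation can be negative (Remark A.3). The exponent of $N$ is independent of $d$, but the constants and logarithmic powers are not. As in (1), the bounds are time-averaged and use the exact field of $\nu$. Terminal-time bounds, finite data sets, and the non-conservative Laplace field are not treated.

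## Appendix A. Proof of the Coercivity Inequality

In this appendix, $C$ depends only on $d$ and $m$. In particular, it is **independent of $M$**. We assume $M\ge8$ and put $\delta=(\log M)^{-1/2}$.

### A.1 Kernel Estimates

Write $K=G*\phi$, where $\widehat G=(1+M^2|\xi|^2)^{-1}$ and $\widehat\phi=(1+|\xi|^2)^{-m}$. Thus
$$
(1-M^2\Delta)K=\phi. \tag{A.1}
$$
Since $(1+s)^{-1}=\int_0^\infty e^{-t(1+s)}dt$, all three kernels are scale mixtures of centered Gaussians. The same formula shows that $G$ has an exponential moment and that $\|\nabla G\|_{L^1}\le C/M$.

The Matérn kernel $\phi$ is $C^{m+2}$ because $m>d+2$. It is a multiple of $|x|^{m-d/2}\mathrm K_{m-d/2}(|x|)$, where $\mathrm K_\alpha$ is the modified Bessel function. The standard facts $(s^\alpha\mathrm K_\alpha)'=-s^\alpha\mathrm K_{\alpha-1}$ and $\mathrm K_\alpha(s)\sim\sqrt{\pi/(2s)}\,e^{-s}$ give
$$
|\nabla^j\phi(x)|\le C\phi(x)\le Ce^{-3|x|/4}. \tag{A.2}
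$$
This holds on $|x|\ge1$ for $j\le2m$, and hence on all of $\mathbb R^d$ for $j\le m+2$.

**Lemma A.1 (Bounds uniform in the scale ratio).** For $1\le j\le m+2$,
$$
|\nabla^jK|\le CK,\qquad K(x+z)\le Ce^{|z|/4}K(x),\qquad |\nabla^jK|\le C\delta(K+\phi).
$$

*Proof.* The first bound follows by convolving (A.2) with $G$.

Let $J$ be $G$ or $K$, and write $J(x)=H(|x|^2)$. The function $H$ is a mixture of exponentials, so $HH''\ge(H')^2$. Also $\Delta J\le M^{-2}J$ away from the origin. With $g=|\nabla\log J|=-2|x|H'/H$,
$$
M^{-2}\ge\frac{4|x|^2H''+2dH'}{H}\ge g^2-\frac{dg}{|x|},\qquad\text{so}\qquad g\le\frac d{|x|}+\frac1M .
$$
Thus $|\nabla\log K|$ is at most $1/4$ outside the ball of radius $8d$, and at most $C$ inside it. Integration along a segment gives the second bound.

Finally, $|\nabla^jK|\le C|\nabla G|*\phi$. Split this convolution at radius $R=\sqrt{\log M}$. Use the bound on $|\nabla\log G|$ outside that radius, and $\phi(x-y)\le e^{CR}\phi(x)$ inside. The result is
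$$
|\nabla^jK|\le C(R^{-1}+M^{-1})K+Ce^{CR}M^{-1}\phi\le C\delta(K+\phi).\qquad\square
$$

Let $\|g\|_s=\|(1-\Delta)^{s/2}g\|_{L^2}$. For a finite signed measure $f$, write $\langle f,g\rangle=\int g\,df$. Then $\|f\|_{-m}^2=\langle f,\phi*f\rangle$. Multiplication by a function with bounded derivatives of orders $0,\dots,m$ is bounded on $H^m$ and on $H^{-m}$.

**Lemma A.2 (Weighted smoothing).** Let $\omega$ be a nonvanishing complex $C^m$ function. Suppose $|\nabla^j\omega|\le C_0|\omega|$ for $j\le m$, and $|\omega(y)|\le C_0e^{|x-y|/4}|\omega(x)|$. Then, for every finite signed measure $f$,
$$
\|\omega^{-1}\phi*(\omega f)\|_m\le C(d,m,C_0)\|f\|_{-m}.
$$

*Proof.* Let $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z^d$, be a smooth, compactly supported partition of unity. Bounded overlap gives $\|\sum_k\chi_kg_k\|_m^2\le C\sum_k\|g_k\|_m^2$. By duality, $\sum_k\|\chi_kf\|_{-m}^2\le C\|f\|_{-m}^2$. The hypotheses on $\omega$ give $\|\omega^{\pm1}\chi_kf\|_{-m}\le C|\omega(k)|^{\pm1}\|\chi_kf\|_{-m}$.

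If $f_1$ and $f_2$ are supported in the supports of $\chi_j$ and $\chi_k$, then
$$
|\langle f_1,\phi*f_2\rangle|\le Ce^{-3|j-k|/4}\|f_1\|_{-m}\|f_2\|_{-m}.
$$
For bounded $|j-k|$ this is Cauchy–Schwarz. For large $|j-k|$, multiply $\phi(x-y)$ by cutoffs equal to one on the two supports, and apply (A.2) with up to $m$ derivatives in each variable. Hence, for a test function $g$,
$$
|\langle g,\omega^{-1}\phi*(\omega f)\rangle|\le C\sum_{j,k}e^{-|j-k|/2}\|\chi_jg\|_{-m}\|\chi_kf\|_{-m}\le C\|g\|_{-m}\|f\|_{-m}.
$$
Duality proves the lemma. $\square$

### A.2 Proof of Theorem 3.1

Rescale space by $h$. This multiplies the left side of (3), and each of $\mathsf I_N,\mathsf V_N,h^2\mathsf J_N$, by $h^2$. It cannot decrease $\mathsf D$, since $h\le1$. We may therefore assume $h=1$ and $|\nabla^j\nu|\le\lambda\nu$ for $1\le j\le m+1$. Convolution gives the same bounds for $\rho$.

We have $e^{-\lambda|z|}\le\nu(x+z)/\nu(x)\le e^{\lambda|z|}$. Given $M$, we can therefore choose $\lambda\le\delta M^{-2}$ so small that $\rho/\nu$ and $(\phi*\nu)/\nu$ lie in $[1/2,2]$.

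Drop the subscript $\mathbf x$, and define
$$
a=\sqrt q,\qquad f=\frac{\mu-r\nu}{a},\qquad F=\|f\|_{-m},\qquad B=\|ab\|_{m+1}.
$$
Lemma A.1 gives, for $j\le m+1$,
$$
|\nabla^ja|\le Ca,\qquad |\nabla^jb|\le C,\qquad a(x+z)\le Ce^{|z|/8}a(x). \tag{A.3}
$$
Since $q$ decays exponentially, $f$ is a finite measure and $F,B<\infty$. Note that $\mathsf I_N=\|ab\|_0^2\le B^2$, and that
$$
\mu=r\nu+af,\qquad \tfrac12a^2\le r\nu\le2a^2. \tag{A.4}
$$

**Step 1: An identity for the dissipation.** Put $w=\phi*\mu-r\,(\phi*\nu)$. By (A.1) and $q=r\rho$, we have $w=-M^2(\rho\Delta r+2\nabla\rho\cdot\nabla r)$. Since $b=-\nabla r/r$,
$$
\nabla\cdot b=\frac{w}{M^2q}-2s_\rho\cdot b+|b|^2. \tag{A.5}
$$
Moreover, $(\mathcal A_\nu b-|b|^2)\,r\nu=-\nabla\cdot(\nu\nabla r)$. This integrates to zero, because the field $\nu\nabla r$ and its divergence are $O(q)$. By (A.4) and (A.5),
$$
\begin{aligned}
S:=\int\mathcal A_\nu b\,d\mu&=\mathsf V_N+M^{-2}\langle f,w/a\rangle+\langle f,(s_\nu-2s_\rho)\cdot ab\rangle\\
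&\ge\mathsf V_N+M^{-2}\langle f,w/a\rangle-C\lambda FB.
\end{aligned}\tag{A.6}
$$

**Step 2: The size of $w$.** Write $w=\phi*(af)+v$, where
$$
v(x)=\int\phi(z)\{r(x+z)-r(x)\}\nu(x+z)\,dz .
$$
Using $\nabla r=-(ab)\,a/\rho$,
$$
\frac{v(x)}{a(x)}=-\int\!\!\int_0^1\phi(z)\,z\cdot(ab)(x+sz)\,\frac{a(x+sz)\,\nu(x+z)}{a(x)\,\rho(x+sz)}\,ds\,dz .
$$
The last fraction and its $x$-derivatives up to order $m$ are bounded by $Ce^{|z|/4}$. Minkowski's inequality, (A.2), and Lemma A.2 with $\omega=a$ give
$$
\|v/a\|_m\le CB,\qquad \|w/a\|_m\le C(F+B). \tag{A.7}
$$

**Step 3: Control of $B$.** Let $g=ab$. Since $b$ is a gradient, and by (A.5),
$$
\partial_ig_j-\partial_jg_i=g_j\,\partial_i\log a-g_i\,\partial_j\log a,\qquad
\nabla\cdot g=M^{-2}\frac wa+(b-2s_\rho+\nabla\log a)\cdot g .
$$
Plancherel's theorem gives
$$
\|g\|_{m+1}^2=\|g\|_m^2+\|\nabla\cdot g\|_m^2+\sum_{i<j}\|\partial_ig_j-\partial_jg_i\|_m^2.
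$$
Thus $B\le C\|g\|_m+CM^{-2}(F+B)$. Interpolating $\|g\|_m$ between $\|g\|_0$ and $B$, we obtain for large $M$
$$
B^2\le C\mathsf I_N+CM^{-4}F^2. \tag{A.8}
$$

Next, $(\phi*\mu)/q\le4+|w|/q$. The last bound of Lemma A.1 therefore gives $|\nabla^jq|/q\le C\delta(1+|w|/q)$ for $1\le j\le m+1$. These ratios are also bounded by $C$, and derivatives of $\log q$ are polynomials in them without constant term. Since $\lambda\le\delta$, it follows that $|\nabla^jb|\le C\delta(1+|w|/q)$ for $0\le j\le m$.

Apply the product rule to $a|b|^2=b\cdot g$. Using $|\nabla^jg|\le Ca$ in the terms that contain $w$, we get
$$
\|a|b|^2\|_m\le C\delta\,(B+\|w/a\|_0)\le C\delta(F+B).
$$
By (A.4), $\mathsf V_N\ge\frac12\mathsf I_N-C\delta F(F+B)$. Combining this with (A.8), for large $M$,
$$
B^2\le C\mathsf V_N+C\delta F^2. \tag{A.9}
$$

**Step 4: Positivity.** For complex $|t|\le1/(4\lambda)$, set
$$
\omega_t=a\rho^{-t/2},\qquad \Psi(t)=\langle f,\omega_t^{-1}\phi*(\omega_tf)\rangle .
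$$
These weights satisfy the hypotheses of Lemma A.2 with $C_0=C$. Thus $\Psi$ is holomorphic in the disc and $|\Psi|\le CF^2$ there. The Schwarz lemma gives
$$
|\Psi(0)-\Psi(1)|\le C\lambda F^2. \tag{A.10}
$$

Since $\omega_1=\sqrt r$, symmetrizing in $x$ and $y$ yields
$$
\Psi(1)=F^2+\iint\phi(x-y)\frac{(\sqrt{r(x)}-\sqrt{r(y)})^2}{2\sqrt{r(x)r(y)}}\,f(dx)f(dy).
$$
The integrand is nonnegative, and $f$ is the difference of the positive measures $\mu/a$ and $r\nu/a$. Discarding the two positive products gives $\Psi(1)\ge F^2-P$, where
$$
P=\iint\phi(z)\left(\sqrt{\frac{r(x+z)}{r(x)}}-1\right)^2\frac{\nu(x+z)}{\sqrt{\rho(x)\rho(x+z)}}\,dz\,\mu(dx).
$$
We have $\nabla\sqrt r=-\frac12\sqrt r\,b$ and $r(x+z)\le Ce^{(1/4+\lambda)|z|}r(x)$. The last fraction in $P$ is at most $2e^{\lambda|z|/2}$. Hence
$$
P\le C\int\phi(z)|z|^2e^{(1/4+3\lambda/2)|z|}\int_0^1\!\!\int|b(x+sz)|^2\mu(dx)\,ds\,dz .
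$$
For $b_z=b(\cdot+z)$, (A.3) gives $\|ab_z\|_m\le Ce^{|z|/8}B$. Then (A.3) and (A.4) give
$$
\int|b_z|^2d\mu\le2\|ab_z\|_0^2+CF\|ab_z\|_m\le Ce^{|z|/4}(B^2+FB).
$$
Since $\lambda\le1/64$, (A.2) now gives $P\le C(B^2+FB)$. Together with (A.7) and (A.10), this yields for large $M$
$$
\langle f,w/a\rangle=\Psi(0)+\langle f,v/a\rangle\ge\tfrac12F^2-CB^2. \tag{A.11}
$$

**Step 5: Conclusion.** Insert (A.11) and (A.9) into (A.6), and use $\lambda\le\delta M^{-2}$:
$$
S\ge(1-CM^{-2})\mathsf V_N+M^{-2}\big(\tfrac12-C\delta\big)F^2 .
$$
Choose $M_0(d,m)$ so that the earlier absorptions are valid and the right side is at least $\frac12\mathsf V_N+\frac14M^{-2}F^2$.

It remains to bound the other terms of (3) by $C(\mathsf V_N+F^2)$. By (A.9), this bound holds for $B^2$, and hence for $\mathsf I_N$. Since $\|a\nabla b\|_m\le CB$, (A.3) and (A.4) give $\mathsf J_N\le C(B^2+FB)$. Finally, each test function $\psi$ in the definition of $\mathsf D$ has $\|a\psi\|_m\le C$, so $\mathsf D(\mu,r\nu)\le CF$. This proves (3). $\square$

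**Remark A.3 (The Gaussian kernel).** Let $d=1$, $K=\nu=\mathcal N(0,1)$, and $\alpha=(1+h^2)^{-1}$. Let $X,Z$ be independent standard Gaussians and $Y=\alpha X+\sqrt{1-\alpha}\,Z$. Take $\mu\propto(1+tg)\nu$, with $g$ a real trigonometric sum. Then $r(x)\propto1+t\,\mathbb E[g(Y)\mid X=x]$, and integration by parts gives
$$
\int\mathcal A_\nu b\,d\mu=t^2\alpha\,\mathbb E[g'(X)g'(Y)]+O(t^3).
$$
Restrict the Hermitian part of this form to $e^{i\xi x}$ and $e^{i(\xi+1)x}$. The ratio of its off-diagonal entry to the geometric mean of its diagonal entries is $e^{-\alpha/2}\cosh\{\alpha(1-\alpha)(2\xi+1)/4\}$. This exceeds one for large $\xi$. So at every bandwidth the dissipation is negative for some smooth density $\mu$.

## Appendix B. Proof of the Confinement Theorem

Write $\ell=\log N$ and assume $h\le1$. Constants $C_K$ depend only on the kernel. Constants $c,C$ may also depend on $\nu$ and $D$. Fix $\beta>0$ with $K+|\nabla K|+|\nabla K|^2/K\le C_Ke^{-4\beta|u|}$. We use Assumption 2.2(b) with a value of $\varepsilon$, specified below, that depends only on $K$.

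### B.1 The Smoothed Target

**Lemma B.1 (Drift and curvature).** There is $c_1>0$ such that, on the convex set $\mathcal B=\{x:h\langle x\rangle^\gamma\le c_1\}$,
$$
|s_\rho(x)|\le C\langle x\rangle^\gamma,\qquad s_\rho(x)\cdot x\le C-\theta|x|,\qquad \nabla^2\log\rho(x)\succeq-\Big(\varepsilon\theta^2+\frac C{\langle x\rangle}\Big)I .
$$

*Proof.* Projecting $y$ onto the centered ball of radius $\max\{|x|,R_0\}$ does not decrease $\nu(y)$ and does not increase $|x-y|$. Hence $\nu(y)\le\nu(x)\exp(C\langle x\rangle^\gamma|x-y|)$ for all $y$. For $x\in\mathcal B$ we also have $\nu(y)\ge c\,\nu(x)$ when $|x-y|\le h$, so $\rho(x)\ge c\,\nu(x)$.

Let $Y$ have density $K_h(x-y)\nu(y)/\rho(x)$. For small $c_1$, these bounds show that $(Y-x)/h$ has density at most $Ce^{-\beta|u|}$. Differentiating $K_h*\nu$ gives
$$
s_\rho(x)=\mathbb E\,s_\nu(Y),\qquad \nabla^2\log\rho(x)=\mathbb E\,\nabla^2\log\nu(Y)+\operatorname{Cov}s_\nu(Y).
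$$
The first claim follows. For the third, use $\nabla^2\log\nu(y)\succeq-(\varepsilon\theta^2+C/\langle y\rangle)I$ and $\langle Y\rangle^{-1}\le(1+|Y-x|)/\langle x\rangle$.

For the second claim, integration by parts and radial monotonicity give
$$
\mathbb E[s_\nu(Y)\cdot(x-Y)]=d+\mathbb E[(x-Y)\cdot\nabla\log K_h(x-Y)]\le d .
$$
Add $\mathbb E[s_\nu(Y)\cdot Y]\le C-\theta\,\mathbb E|Y|\le C-\theta|x|$. $\square$

### B.2 A Weighted Interaction Energy

Let $\omega(x)=e^{\alpha\langle x\rangle}$, where $\alpha>0$ is chosen below and $h$ is small enough that $\alpha h\le\beta/4$. With $u=(x-y)/h$ and $\bar q=h^dq$, define
$$
\Phi(x)=\omega(x)\int K(u)\,\omega(y)\,\mu(dy),\qquad \mathcal E=\int\Phi\,d\mu,\qquad \mathcal D=\int\omega^2\bar q\,|s_q|^2d\mu .
$$
Along the ODE, $\dot{\mathcal E}=2\int\nabla\Phi\cdot(s_\rho-s_q)\,d\mu$. Suppose for now that all particles lie in $\mathcal B$.

Partition $\mathbb R^d$ into cubes $Q_k$, $k\in\mathbb Z^d$, of side $h$, and put $m_k=\int_{Q_k}\omega\,d\mu$. Since $\omega(x)\le e^{\beta|u|/4}\omega(y)$,
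$$
\mathcal F:=\iint e^{-\beta|u|}\omega(x)^2\mu(dx)\mu(dy)\le C_K\sum_{j,k}e^{-3\beta|j-k|/4}m_jm_k\le C_K\sum_km_k^2\le C_K\mathcal E .
$$

**Repulsion.** Set $Z(x)=\alpha\int(1+|u|)(K+|\nabla K|)(u)\,e^{\beta|u|/4}\mu(dy)$. The bound $|\omega(y)/\omega(x)-1|\le\alpha h|u|e^{\beta|u|/4}$ gives
$$
|\nabla\Phi-\omega^2\nabla\bar q|\le\omega^2Z,\qquad \Phi\le\omega^2(\bar q+hZ).
$$
By Cauchy–Schwarz, $\int(\omega^2Z^2/\bar q)\,d\mu\le C_K\alpha^2\mathcal F$. Therefore
$$
-2\int\nabla\Phi\cdot s_q\,d\mu\le-2\mathcal D+2\int\omega^2Z|s_q|\,d\mu\le-\mathcal D+C_K\alpha^2\mathcal E .
$$

**Attraction.** Since $\nabla K$ is odd,
$$
2\int\nabla\Phi\cdot s_\rho\,d\mu=\iint\omega(x)\omega(y)\left\{\nabla K(u)\cdot\frac{s_\rho(x)-s_\rho(y)}h+2\alpha K(u)\frac{x\cdot s_\rho(x)}{\langle x\rangle}\right\}\mu(dx)\mu(dy).
$$
The vector $\nabla K(u)$ is a nonpositive multiple of $u$. Applying Lemma B.1 on the segment from $x$ to $y$ bounds the braces by
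$$
|u||\nabla K(u)|\Big(\varepsilon\theta^2+\frac{C(1+|u|)}{\langle x\rangle}\Big)+2\alpha K(u)\Big(-\theta+\frac C{\langle x\rangle}\Big).
$$
Split the terms containing $\langle x\rangle^{-1}$ according to whether $\langle x\rangle>R$. For any $R\ge1$, they contribute at most $C\mathcal F/R+Ce^{2\alpha R}$. Altogether,
$$
\dot{\mathcal E}\le-\mathcal D+\big(C_K\alpha^2+C_K\varepsilon\theta^2-2\alpha\theta+C/R\big)\mathcal E+Ce^{2\alpha R}.
$$
With this $C_K$, take $\varepsilon=1/(2C_K^2)$, then $\alpha=\theta/C_K$, and then $R$ large. We obtain
$$
\dot{\mathcal E}\le-\mathcal D-c\,\mathcal E+C.
$$

**Confinement.** While the particles stay in $\mathcal B$, we have $\mathcal E\le\max\{\mathcal E(0),C\}\le CN^{2\alpha D}$. The diagonal terms give $\mathcal E\ge K(0)N^{-2}\max_i\omega(x_i)^2$, so $\max_i|x_i|\le C_1\ell$. If $h\le c\ell^{-\gamma}$ with $c$ small, then $\mathcal B$ contains the ball of radius $C_1\ell+1$. By continuity the particles never leave it. The vector field is locally Lipschitz, so the solution is global.

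**Euler steps.** Under Assumption 2.1, $|\nabla K|+|\nabla^2K|\le CK$ and $|s_q|+|b|\le C/h$. A step with $\eta\le ch^2$ moves each particle by at most $h$, so each summand of $\mathcal E$ changes by a bounded factor along the step. The second-order Taylor remainder of $\mathcal E$ is then at most $C\eta^2h^{-2}\int\Phi|b|^2d\mu$.

When $\max_i|x_i|\le C_1\ell$, Lemma B.1 and the bound on $\Phi$ give
$$
\int\Phi|b|^2d\mu\le C\ell^{2\gamma}\mathcal E+2\mathcal D+C\int\omega^2Z|s_q|\,d\mu\le C(\ell^{2\gamma}\mathcal E+\mathcal D).
$$
For $\eta\le ch^2\ell^{-2\gamma}$ with $c$ small, the remainder is at most half of the negative first-order terms. Thus $\mathcal E(X^{k+1})\le(1-c\eta)\mathcal E(X^k)+C\eta$, with constants independent of $C_1$. Induction gives the same confinement.

**Reciprocal KDE.** If a cube $Q_k$ contains $n\ge1$ particles, then $q\ge cn/(Nh^d)$ at each of them. Hence, for every configuration,
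$$
\int_{Q_k}q^{-1}d\mu\le C_Kh^d. \tag{B.1}
$$
Under confinement at most $C(\ell/h)^d$ cubes are occupied, so $\mathsf R_N\le C\ell^d$. This proves Theorem 4.1. $\square$

## Appendix C. Proofs of the Upper and Lower Rates

Constants now depend on $K,\nu,\mu_0$. By Assumption 2.3 and a union bound, there is $D$ such that the event $\mathcal G=\{\max_i|X_i(0)|\le D\ell\}$ has probability at least $1-N^{-2}$. On $\mathcal G$, Theorem 4.1 confines the particles to a ball of radius $R=C\ell$. For every configuration, $\mathsf R_N\le Nh^d/K(0)$. Therefore, at all times and iterations,
$$
\mathbb E\,\mathsf R_N\le C\ell^d. \tag{C.1}
$$

### C.1 A Reference Density with Bounded Score

Theorem 3.1 requires bounded logarithmic derivatives. We modify the reference density far from the particles, leaving the dynamics unchanged. Let $\varphi\propto e^{-\theta\langle x\rangle/2}$ be a probability density, and set
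$$
\tilde\nu=(1-\tau)\nu+\tau\varphi,\qquad \tau=\exp(-C_2\ell^{1+\gamma}),
$$
with $C_2\ge2$ chosen below. Then $\mathrm{KL}(\mu_0\|\tilde\nu)\le\mathrm{KL}(\mu_0\|\nu)+\log2$ and $\mathsf D(\nu,\tilde\nu)\le2N^{-2}$.

Assumption 2.2 gives $|\nabla^j\nu|\le Ce^{-3\theta|x|/4}$ for $j\le m+1$. This is at most $C\tau\varphi$ when $|x|\ge4\theta^{-1}\log(1/\tau)$. Using Assumption 2.2(a) inside that radius, we obtain
$$
|\nabla^j\tilde\nu|\le\tilde L^j\tilde\nu\quad(1\le j\le m+1),\qquad \tilde L=C\ell^{\gamma(1+\gamma)}.
$$
Theorem 3.1 therefore applies to $\tilde\nu$ in the stated bandwidth range. A tilde will mark quantities computed with this target.

**The fields are close.** We have
$$
e:=b-\tilde b=-\nabla\log(1+\zeta),\qquad \zeta=\frac{\tau\,K_h*\varphi}{(1-\tau)\rho}.
$$
Lemma A.1 gives $|\nabla^j\zeta|\le Ch^{-j}\zeta$ for $j=1,2$. Hence $h|e|+h^2|\nabla e|\le C\min\{1,\zeta\}$.

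On $|z|\le2R$, Assumption 2.2(a) gives $\rho(z)\ge\exp(-C\ell^{1+\gamma})$. Choose $C_2$ so that $\zeta\le N^{-2}$ there. On $\mathcal G$, the $q$-mass outside this ball is at most $Ce^{-cR/h}$, which is at most $CN^{-2}$ for small $h$. Thus, on $\mathcal G$,
$$
\int|e|^2q+\int\big(|e|^2+h^2|\nabla e|^2+|\mathcal A_{\tilde\nu}e|\big)\,d\mu\le Ch^{-2}N^{-2}. \tag{C.2}
$$
The left side is always at most $Ch^{-2}$, so (C.2) also holds in expectation.

**A uniform Poincaré inequality.** We use Theorem 1.4 of Bakry et al. (2008). Let $\pi$ be a positive $C^2$ density. Suppose a smooth function $W\ge1$ satisfies $\Delta W+s_\pi\cdot\nabla W\le-c_0W+C_0\mathbf 1_{B_0}$, with $c_0>0$ and $B_0$ a ball. Then $\operatorname{Var}_\pi g\le c_0^{-1}(1+C_0\kappa)\int|\nabla g|^2d\pi$, where $\kappa$ is the Poincaré constant of $\pi$ restricted to $B_0$.

The score $s_{\tilde\nu}$ is a pointwise convex combination of $s_\nu$ and $s_\varphi$. Uniformly in $\tau$, it is therefore locally bounded and satisfies $s_{\tilde\nu}\cdot x\le C-\theta|x|/2$. For $W=e^{\theta\langle x\rangle/4}$ this gives
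$$
\frac{\Delta W+s_{\tilde\nu}\cdot\nabla W}{W}\le-\frac{\theta^2}{16}+\frac C{\langle x\rangle}.
$$
The oscillation of $\log\tilde\nu$ on a fixed ball is bounded, and hence so is $\kappa$. Thus $\tilde\nu$ satisfies a Poincaré inequality with a constant independent of $N$.

Let $r=q/\tilde\rho$ and $\bar r=\int r\,d\tilde\nu\le2$. Then $\operatorname{Var}_{\tilde\nu}\sqrt r\le C\int|\tilde b|^2r\,d\tilde\nu\le C\tilde{\mathsf I}_N$. By Cauchy–Schwarz,
$$
\int|r-\bar r|\,d\tilde\nu\le\iint|r(x)-r(y)|\,\tilde\nu(dx)\tilde\nu(dy)\le4\big(\operatorname{Var}_{\tilde\nu}\sqrt r\big)^{1/2}.
$$
Testing with $\psi=1$ gives $|\bar r-1|\le\mathsf D(\mu,r\tilde\nu)$. Consequently $\mathsf D(\mu,\tilde\nu)\le2\mathsf D(\mu,r\tilde\nu)+C\tilde{\mathsf I}_N^{1/2}$.

Combining this with (3) for $\tilde\nu$ and with (C.2), we find that at all times and iterations
$$
\mathbb E\int\mathcal A_{\tilde\nu}b\,d\mu\ge c\,\mathbb E[\mathsf E_N+h^2\mathsf J_N]-Ch^{-2}N^{-2}. \tag{C.3}
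$$

### C.2 Proof of Theorem 3.2

The Jacobian $D\mathbf b$ has blocks $\delta_{ij}\nabla b(x_i)+E_{ij}$, where
$$
E_{ij}=\frac{\nabla^2K_h(x_i-x_j)-s_q(x_i)\otimes\nabla K_h(x_i-x_j)}{Nq(x_i)}.
$$
Since $\nabla K(0)=0$, we recover the self-interaction formula of Balasubramanian (2026):
$$
\operatorname{tr}D\mathbf b=N\int\nabla\cdot b\,d\mu+\Delta K_h(0)\,\mathsf R_N .
$$
By Lemma A.1, $|E_{ij}|\le Ch^{-2}p_{ij}$, where $p_{ij}=K_h(x_i-x_j)/(Nq(x_i))$. The matrix $(p_{ij})$ has row sums equal to one. Its column sums are bounded, by (B.1) and the decay of $K$. Also $\sum_{i,j}p_{ij}^2\le\sum_ip_{ii}=K_h(0)\mathsf R_N$. Using the Schur test for the operator norm,
$$
\|D\mathbf b\|_{\mathrm{op}}\le Ch^{-2},\qquad \|D\mathbf b\|_{\mathrm{HS}}^2\le2N\mathsf J_N+Ch^{-d-4}\mathsf R_N. \tag{C.4}
$$

**Continuous time.** By (C.4), the ODE generates a global flow of $C^1$ diffeomorphisms. Let $p_t$ be the joint density and $H(t)=\mathrm{KL}(p_t\|\tilde\nu^{\otimes N})$. The change-of-variables formula gives
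$$
\frac d{dt}\log\frac{p_t}{\tilde\nu^{\otimes N}}(X(t))=-N\int\mathcal A_{\tilde\nu}b\,d\mu-\Delta K_h(0)\,\mathsf R_N .
$$
The right side is bounded for fixed $N$ and $h$, so we may integrate and take expectations. By (C.1), (C.3), and $|\Delta K_h(0)|\le Ch^{-d-2}$,
$$
H(T)-H(0)\le-cN\int_0^T\mathbb E\,\mathsf E_N(X(t))\,dt+CT\ell^dh^{-d-2}.
$$
Since $H(T)\ge0$ and $H(0)\le CN$, this proves (4).

**Discrete time.** For $\eta\le ch^2$ we have $\|\eta D\mathbf b\|_{\mathrm{op}}\le1/2$, so each step is a diffeomorphism. For a matrix $U$ with $\|U\|_{\mathrm{op}}\le1/2$, the logarithmic series and the bound $|\operatorname{tr}U^j|\le2^{2-j}\|U\|_{\mathrm{HS}}^2$ for $j\ge2$ give
$$
\log\det(I+U)\ge\operatorname{tr}U-\|U\|_{\mathrm{HS}}^2.
$$
Also $|\nabla^2\log\tilde\nu|\le Ch^{-2}$. Let $H_k$ be the joint relative entropy after $k$ steps. A change of variables, Taylor's formula, and (C.4) give
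$$
H_{k+1}-H_k\le\eta\,\mathbb E\Big[-N\!\int\mathcal A_{\tilde\nu}b\,d\mu+Ch^{-d-2}\mathsf R_N+\frac{C\eta}{h^2}N(\mathsf V_N+h^2\mathsf J_N)\Big].
$$
When $\eta/h^2$ is small, (C.3) absorbs the last term. Hence
$$
H_{k+1}-H_k\le-c\eta N\,\mathbb E\,\mathsf E_N(X^k)+C\eta\,\ell^dh^{-d-2}.
$$
Summing over $k$ proves (5). $\square$

### C.3 Proof of Proposition 3.3

Work on $\mathcal G$. The first-coordinate marginal $k$ of $K$ is a convolution of Laplace densities, so it is even and log-concave. Its hazard rate is therefore nondecreasing, and
$$
k(t)\ge2k(0)\int_t^\infty k\qquad(t\ge0).
$$
Let $\Omega=\{z:z^1>\max_ix_i^1\}$ and $t_j=(\max_ix_i^1-x_j^1)/h\ge0$. Then
$$
q(\Omega)=\frac1N\sum_j\int_{t_j}^\infty k\ge\frac1{2N},\qquad -\int_\Omega\partial_1q=\frac1{Nh}\sum_jk(t_j)\ge\frac{2k(0)}h\,q(\Omega).
$$

Take $c$ in Theorem 3.2 small enough that $|s_{\tilde\rho}|\le\tilde L\le k(0)/h$. Let $\mathbb E_\Omega$ denote the mean under $q$ conditioned on $\Omega$. The last display gives $\mathbb E_\Omega\tilde b^1\ge k(0)/h$. By (C.2), $\mathbb E_\Omega|e|\le Ch^{-1}N^{-1/2}$. Thus, for large $N$,
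$$
\mathbb E_\Omega|b|\ge\frac{k(0)}{2h}.
$$
The first bound in (6) follows from $\mathsf I_N\ge q(\Omega)(\mathbb E_\Omega|b|)^2$.

Let $\Gamma$ be the supremum in (6). A nonnegative function $g$ with Hessian bounded by $\Gamma$ satisfies $|\nabla g|^2\le2\Gamma g$, so $|b|$ is $\sqrt\Gamma$-Lipschitz. By Jensen's inequality and confinement, both $\mathbb E_\Omega|z|$ and $\int|z|\,q$ are at most $\log(2N\int e^{|z|}q)\le C\ell$. Therefore
$$
\frac{k(0)}{2h}\le\mathbb E_\Omega|b|\le\int|b|\,q+C\ell\sqrt\Gamma\le\sqrt{\mathsf I_N}+C\ell\sqrt\Gamma .
$$
Squaring gives the second bound. $\square$
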